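# A Short Proof of Finite Convergence of the Cutting Plane Tree Algorithm for Mixed-Integer Linear Programs with Bounded Integer Variables

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the theorem of Chen, Küçükyavuz and Sen that the *cutting plane tree algorithm* solves, in finitely many iterations, every feasible mixed-integer linear program (MILP) with bounded integer variables and a finite optimal value. The proof rests on one invariant: no cut removes a point of the original relaxation that lies in a current leaf of the tree. It uses no sequential convexification, no facets and no description of the mixed-integer hull. It also shows that the cut requested in each iteration exists. We give brief, independent proofs of the same authors' convex hull formula and of the finiteness of their *convex hull tree algorithm*, under their hypotheses. Finally, we illustrate the arguments on three examples from the literature.

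*Key words:* Mixed-integer programming, disjunctive cuts, cutting plane tree, finite convergence.

## 1. Introduction

Disjunctive cuts are well understood when the integer variables are binary. The convex hull can then be formed one variable at a time (Balas 1979), and this property leads to finite cutting plane algorithms (Jeroslow 1980, Balas et al. 1993). General integer variables are harder. Convexifying one variable at a time may reach the hull only in the limit (Owen and Mehrotra 2001), and split cuts may fail to solve an MILP in finitely many rounds (Cook et al. 1990). The recent finite methods of Lee (2026) and Bhardwaj and Narayanan (2026) require an objective that is integer-valued on the feasible set.

Disjunctions with many terms remove this restriction. Jörg (2007) gave a finite algorithm for bounded MILP that uses projection onto the integer variables. Chen et al. (2011) took their disjunctions from the leaves of a branching tree. Their main result is that the resulting cutting plane tree algorithm, which adds one cut per iteration, is finite. Their proof, the only earlier one known to us, ends by relating the cuts to sequential convexification on unit boxes and invoking a formula for the mixed-integer hull.

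For a feasible MILP with bounded integer variables and a finite optimal value, we consider the following questions:

- Can the hull formula be verified without quoting the sequential convexification theorem?
- Can the convex hull tree algorithm be proved finite without that formula?
- Can the cutting plane tree algorithm be proved finite without either of them?

The answer is yes in each case. Theorem 1 and Propositions 1 and 2 below are the three results of Chen et al. (2011). Our numbering and comparisons refer to the manuscript version of that paper. The main contribution is the proof of Proposition 2. Apart from notation, it needs only the two elementary observations that open Section 3 and basic linear programming theory.

## 2. Convex Hull with Bounded Integer Variables

Let $X_L=\{x\in\mathbb R^n_+ \mid Ax\le b\}$, and call a point *integral* if its first $n_1$ coordinates are integers. The problem is

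$$\min_{x\in X} c^Tx,\qquad X=\{x\in X_L\mid x \text{ is integral}\}. \tag{1}$$

The data may be any real numbers. We say that $X$ has *bounded integer variables* if the constraints include $x_j\le u_j$, with $u_j\in\mathbb Z_+$, for $j=1,\dots,n_1$. We write clconv for the closed convex hull.

A *box* is a set $\{x\in\mathbb R^n_+\mid \ell_j\le x_j\le h_j,\ j=1,\dots,n_1\}$ with integers $0\le\ell_j\le h_j$. It is a *unit box* if $h_j-\ell_j\le1$ for all $j$. The box with intervals $[0,u_j]$ is denoted by $\mathcal C_o$, so $X_L\subseteq\mathcal C_o$.

A *unit partition* $\mathcal P^*$ covers the integers of each $[0,u_j]$ by finitely many intervals with integer endpoints and length at most one. Choosing one interval for each $j$ gives unit boxes $B_\kappa$, $\kappa\in K(\mathcal P^*)$, which together cover $X$. For a polyhedron $Y$, let

$$\mathcal H_j^\kappa(Y)=\operatorname{clconv}\{x\in Y\cap B_\kappa\mid x_j\in\mathbb Z\}.$$

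Inside $B_\kappa$, the condition $x_j\in\mathbb Z$ says that $x_j$ is an endpoint of its interval. Thus $\mathcal H_j^\kappa$ is the two-term disjunctive operator of Chen et al. (2011).

**THEOREM 1.** *Let $X$ be nonempty with bounded integer variables. For every unit partition $\mathcal P^*$,*

$$\operatorname{clconv}(X)=\operatorname{clconv}\bigcup_{\kappa\in K(\mathcal P^*)}Y_\kappa,\qquad\text{where } Y_\kappa=\mathcal H^\kappa_{n_1}(\cdots\mathcal H^\kappa_1(X_L)\cdots).$$

*Proof.* No operator $\mathcal H_j^\kappa$ discards an integral point of $B_\kappa$, so the sets $Y_\kappa$ cover $X$. It remains to show that $Y_\kappa\subseteq\operatorname{conv}(X)$, and we may assume $X_L\cap B_\kappa\ne\emptyset$.

By the Minkowski–Weyl theorem, $X_L\cap B_\kappa=\operatorname{conv}(V)+R$ with $V$ finite and $R$ a finitely generated cone. The first $n_1$ coordinates vanish on $R$, because they are bounded on $B_\kappa$. For every $W\subseteq V$,

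$$\mathcal H_j^\kappa(\operatorname{conv}(W)+R)=\operatorname{conv}\{w\in W\mid w_j\in\mathbb Z\}+R. \tag{2}$$

Indeed, a convex combination of numbers in an interval equals an endpoint only if every number with positive weight does. This gives "$\subseteq$", since the right side is closed and convex. For "$\supseteq$", note that the left side is convex and contains $w+R$ whenever $w\in W$ and $w_j\in\mathbb Z$.

Apply (2) for $j=1,\dots,n_1$, starting from $W=V$. It follows that $Y_\kappa$ is the convex hull of the sets $v+R$ with $v\in V$ integral. Each of these lies in $X$. $\square$

Equation (2) is the familiar face argument of Balas (1979) and Balas et al. (1993), written in terms of generators. See also Aprile et al. (2021), who study sequential convexification through vertices.

**EXAMPLE 1. OM01.** In the instance of Owen and Mehrotra (2001), $n_1=n=2$ and

$$X_L=\{x\in[0,3]^2\mid 8x_1+12x_2\le27,\ 8x_1+3x_2\le18\}.$$

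Its intersection with $[1,2]\times[0,1]$ has vertices $(1,0)$, $(2,0)$, $(2,2/3)$, $(15/8,1)$ and $(1,1)$. The first operator deletes $(15/8,1)$ and the second deletes $(2,2/3)$, leaving an integral triangle.

## 3. Convex Hull Tree Algorithm

We begin with two observations that serve both algorithms. To *split* a set $Q$ at a point $\bar x\in Q$ is to choose $j\le n_1$ with $\bar x_j\notin\mathbb Z$ and to form

$$\{x\in Q\mid x_j\le\lfloor\bar x_j\rfloor\}\quad\text{and}\quad\{x\in Q\mid x_j\ge\lceil\bar x_j\rceil\}.$$

These two parts are disjoint, omit $\bar x$, and retain all integral points of $Q$. If $Q$ is a box, both parts are boxes, so each admits an integer value of $(x_1,\dots,x_{n_1})$. The box $\mathcal C_o$ admits $N=\prod_{j=1}^{n_1}(1+u_j)$ such values. Hence *starting from $\mathcal C_o$, boxes can be split at most $N-1$ times in total*.

The second observation is a polyhedral form of Milman's converse to the Krein–Milman theorem. We prove it with the sum-of-slacks cut of Dantzig (1959), using a small right-hand side.

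**LEMMA 1.** *Let $v$ be a vertex of a polyhedron $P\subseteq\mathbb R^n$, and let $D\subseteq P$ be closed. If $v\notin D$, then $v\notin\operatorname{clconv}(D)$.*

*Proof.* Write $n$ linearly independent constraints of $P$ that are tight at $v$ as $M(x-v)\ge0$. On $P$, the affine function $f(x)=\mathbf 1^TM(x-v)$ equals $\|M(x-v)\|_1$, which is the distance from $v$ in a norm. Since $D$ is closed and omits $v$, there is an $\varepsilon>0$ with $f\ge\varepsilon$ on $D$. Then $f\ge\varepsilon$ on $\operatorname{clconv}(D)$, whereas $f(v)=0$. $\square$

Both algorithms start from an optimal vertex of $X_L$, and so they presuppose that $c^Tx$ is bounded below on $X_L$. For nonempty $X$ this is equivalent to (1) having a finite optimal value, because the recession directions of $X_L$ vanish in the integer coordinates. We state this hypothesis explicitly. Under it, every nonempty polyhedron contained in $X_L$ has an optimal vertex.

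**Algorithm 1** Convex hull tree algorithm (Chen et al. 2011)

Set $X_1=X_L$ and $\mathcal Q=\{\mathcal C_o\}$. For $k=1,2,\dots$:

1. Find a vertex $x^k$ of $X_k$ minimizing $c^Tx$. If it is integral, stop and return $X_Z=X_k$.
2. Split at $x^k$ the member of $\mathcal Q$ that contains $x^k$. Replace it by those of its parts that meet $X_k$.
3. Replace each unit box $Q\in\mathcal Q$ by the closed convex hull of the integral points of $Q\cap X_k$.
4. Set $X_{k+1}=\operatorname{clconv}\bigcup_{Q\in\mathcal Q}(Q\cap X_k)$.

**PROPOSITION 1.** *Let $X$ be nonempty with bounded integer variables, and let (1) have a finite optimal value. Then Algorithm 1 stops within $N$ iterations, at an optimal vertex of $X_Z$ that solves (1).*

*Proof.* No step loses a point of $X$, so $X\subseteq X_k\subseteq X_L$. The sets $X_k$ and the members of $\mathcal Q$ are polyhedra, because the closed convex hull of a finite union of polyhedra is a polyhedron (Rockafellar 1970, Theorem 19.6). Hence $x^k$ exists, and it solves (1) if it is integral.

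The point $x^k$ lies in one of the disjoint members of $\mathcal Q$. This is clear for $k=1$, and for $k>1$ it follows from Step 4 and Lemma 1. If that member was produced by Step 3, it equals $\operatorname{clconv}(D)$ for a closed set $D\subseteq X\subseteq X_k$. Lemma 1 then gives $x^k\in X$, and the algorithm stops. Therefore Step 2 only ever splits boxes, which can happen at most $N-1$ times. $\square$

## 4. Cutting Plane Tree Algorithm

We now turn to the main result, in which each iteration adds a single inequality. It comes from a cut generation linear program (CGLP). The input is a point $\bar x$ and a nonempty finite family of nonempty *terms* $\{x\mid G_tx\ge g_t\}$, $t\in\mathcal L$. A standard form (Balas 1979, Fischetti et al. 2011) is

$$\max\Big\{\pi_0-\pi^T\bar x\ \Big|\ \pi=G_t^T\lambda_t,\ \ \pi_0\le g_t^T\lambda_t,\ \ \lambda_t\ge0\ \ (t\in\mathcal L),\ \ \sum_{t\in\mathcal L}\mathbf 1^T\lambda_t=1\Big\}. \tag{3}$$

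Every feasible solution gives an inequality $\pi^Tx\ge\pi_0$ that is valid for all terms. We use two further properties.

- **(C1)** If $\bar x$ is outside the closed convex hull of the union of the terms, some extreme point gives an inequality violated by $\bar x$.
- **(C2)** For fixed systems $(G_t,g_t)$, the extreme points give only finitely many half-spaces as $\bar x$ varies.

Property (C2) holds because $\bar x$ appears only in the objective. For (C1), take a separating inequality, which has $\pi\ne0$. Farkas' lemma supplies multipliers $\lambda_t\neq0$, and scaling gives a feasible solution of positive value. On the feasible region, $\lambda$ and $\pi$ are bounded and $\pi_0$ is bounded above, so the maximum is attained at an extreme point.

Chen et al. (2011) do not fix a normalization, and neither does our proof. Any CGLP that yields valid inequalities and satisfies (C1) and (C2) may replace (3).

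The algorithm keeps a rooted tree in which each node $t$ has a box $\mathcal C_t$. The *leaves* $\mathcal L_k$ are the nodes not yet split at the start of iteration $k$. A node $\sigma$ that has been split also stores an iteration index $m_\sigma$. The polyhedron $X_m$ is described by the constraints of $X_L$ and the first $m-1$ cuts.

**Algorithm 2** Cutting plane tree algorithm (Chen et al. 2011)

Set $X_1=X_L$ and $\mathcal L_1=\{o\}$, where the root $o$ has box $\mathcal C_o$. For $k=1,2,\dots$:

1. Find a vertex $x^k$ of $X_k$ minimizing $c^Tx$. If it is integral, stop.
2. From the root, move to a child whose box contains $x^k$ for as long as possible. We say that the iteration *visits* the last node $\sigma$ reached.
3. Update the tree.
   - If $\sigma\in\mathcal L_k$, split $\mathcal C_\sigma$ at $x^k$. The parts that meet $X_k$ become children of $\sigma$. Obtain $\mathcal L_{k+1}$ by replacing $\sigma$ with its children, and set $m_\sigma=k$.
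   - Otherwise set $\mathcal L_{k+1}=\mathcal L_k$, and set $m_t=k$ for every proper descendant $t$ of $\sigma$ that is not a leaf.
4. From an extreme point of the CGLP with terms $X_{m_\sigma}\cap\mathcal C_t$, $t\in\mathcal L_{k+1}$, take an inequality violated by $x^k$. Add it to $X_k$ to obtain $X_{k+1}$.

The original algorithm splits on the fractional variable of least index. We allow any fractional variable, any optimal vertex, and any extreme point that gives a violated inequality.

**PROPOSITION 2.** *Let $X$ be nonempty with bounded integer variables, and let (1) have a finite optimal value. Then every step of Algorithm 2 can be carried out, and the algorithm stops after finitely many iterations at an optimal solution of (1).*

*Proof.* Consider the closed sets $D_k=X_L\cap\bigcup_{t\in\mathcal L_k}\mathcal C_t$. We show by induction that

$$X\subseteq D_k\subseteq X_k. \tag{4}$$

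This holds for $k=1$, since $D_1=X_1=X_L$. Suppose it holds for $k$. Then $x^k$ exists, and it solves (1) if it is integral. Assume that it is not integral.

*The invariant is preserved.* A split loses no integral point, and a discarded part misses $X_k\supseteq X$. Thus

$$X\subseteq D_{k+1}\subseteq D_k\subseteq X_k\subseteq X_{m_\sigma}\subseteq X_L .$$

For $t\in\mathcal L_{k+1}$, the sets $D_{k+1}$ and $X_L$ agree on $\mathcal C_t$. Therefore

$$X_{m_\sigma}\cap\mathcal C_t=X_L\cap\mathcal C_t\qquad(t\in\mathcal L_{k+1}). \tag{5}$$

So the terms in Step 4 have union $D_{k+1}$, and each is nonempty because its box met $X_L$ when it was created. Any cut chosen in Step 4 is valid on $D_{k+1}$, which gives (4) for $k+1$.

*A cut exists.* Sibling boxes are disjoint and new boxes omit $x^k$. Hence the only nodes whose boxes contain $x^k$ are $\sigma$ and its ancestors, none of which is in $\mathcal L_{k+1}$. Thus the vertex $x^k$ of $X_k$ lies outside the closed set $D_{k+1}\subseteq X_k$. Lemma 1 and (C1) provide the cut.

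*The algorithm stops.* Suppose not. There are at most $N-1$ splits, so some node is visited infinitely often. Let $\sigma$ be such a node of least depth. From some iteration on, no split occurs and no proper ancestor of $\sigma$ is visited, so $\mathcal L_k$ and $m_\sigma$ remain constant. All later visits to $\sigma$ use the same inequality systems, and by (C2) two of them produce the same cut. This is impossible, because $x^k$ violates the cut of iteration $k$ and satisfies all earlier cuts. $\square$

The proof uses only two facts about the stored indices: $1\le m_\sigma\le k$, and $m_\sigma$ stays constant once splits and visits to proper ancestors have ceased. Both hold if every index is fixed at 1.

**COROLLARY 1.** *Under the hypotheses of Proposition 2, its conclusion also holds when Step 4 uses $X_L$ in place of $X_{m_\sigma}$.*

It is useful to compare this proof with that of Chen et al. (2011). The bound on the tree and the use of finitely many CGLP extreme points are theirs. Choosing a node of least depth is the tree version of the least-index argument for lift-and-project cuts in Balas et al. (1993). The original proof also appeals to the facets of the disjunctive hull. It then treats the case in which the leaves form a unit partition, by ordering the variables along each path, identifying the cuts with a sequential convexification, and applying Theorem 1. All of these steps disappear here. By (5), earlier cuts never change a term of the disjunction, so there is no convexification within a leaf to keep track of.

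The invariant also settles a point that the original proof leaves implicit. The point $x^k$ is a vertex of $X_k$, but it need not be a vertex of $X_{m_\sigma}$. The existence of a cut derived from $X_{m_\sigma}$ therefore needs an argument, and (4) supplies it.

Balas and Kazachkov (2022) remark, with reference to Chen et al. (2011), that cuts from branching trees can solve an integer program without recursion. Corollary 1 is a precise form of that remark, and we do not claim the idea as new. Note also that (5) is an identity of sets, whereas redundant constraints can affect the cuts a CGLP returns (Fischetti et al. 2011). This is why the last part of the proof waits until $m_\sigma$ is constant.

## 5. Examples from the Literature

We close by checking (5) on two runs of Algorithm 2 reported by Chen et al. (2011). In both, $c=(0,0,-1)$.

**EXAMPLE 2. CKS90.** In the instance of Cook et al. (1990), $n_1=2$ and

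$$X_L=\{x\in[0,2]^2\times\mathbb R_+\mid x_3\le x_1,\ x_3\le x_2,\ x_1+x_2+2x_3\le2\}.$$

After two splits, the leaves are given by $\{x_1=0\}$, $\{x_1\ge1,\ x_2=0\}$ and $\{x_1\ge1,\ x_2\ge1\}$. On these three boxes, the three original constraints respectively force $x_3=0$. The first cut, $x_1\ge3x_3$, is therefore redundant on every term. The final cut, $x_3\le0$, follows from $X_L$ and the disjunction alone.

**EXAMPLE 3. SS85.** In the instance of Sen and Sherali (1985), $n_1=3$ and $X_L$ consists of the points of $[0,1]^3$ with

$$x_1+2x_2\ge2x_3,\qquad 2x_1+2x_2\ge3x_3,\qquad 2x_1+x_2\ge2x_3,\qquad 2x_1+2x_2\le3.$$

The first two cuts are $x_1+x_2/2\le1$ and $x_1+x_2\ge2x_3$. Iteration 3 has $x^3=(1/2,1,3/4)$ and revisits a node with $m_\sigma=2$. The leaves are given by $\{x_2=0\}$ and $\{x_1=0,\ x_2=1\}$, so

$$D_4=\operatorname{conv}\{(0,0,0),(1,0,0),(1,0,\tfrac12)\}\ \cup\ \operatorname{conv}\{(0,1,0),(0,1,\tfrac12)\}.$$

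Both earlier cuts hold at these five points, so $X_1$, $X_2$ and $X_3$ give the same terms. The third cut, $x_1+x_2\le1$, also holds at all five points and removes $x^3$.

## References

Aprile, M., M. Conforti, M. Di Summa. 2021. Binary extended formulations and sequential convexification. arXiv:2106.00354.

Balas, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics* **5** 3–51.

Balas, E., S. Ceria, G. Cornuéjols. 1993. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming* **58** 295–324.

Balas, E., A. M. Kazachkov. 2022. $\mathcal V$-polyhedral disjunctive cuts. arXiv:2207.13619, revised 2024.

Bhardwaj, A., V. Narayanan. 2026. Split cuts in fixed integer dimensions. arXiv:2611.02169.

Chen, B., S. Küçükyavuz, S. Sen. 2011. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research* **59**(1) 202–210.

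Cook, W., R. Kannan, A. Schrijver. 1990. Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47** 155–174.

Dantzig, G. B. 1959. Note on solving linear programs in integers. *Naval Research Logistics Quarterly* **6** 75–76.

Fischetti, M., A. Lodi, A. Tramontani. 2011. On the separation of disjunctive cuts. *Mathematical Programming* **128** 205–230.

Jeroslow, R. G. 1980. A cutting-plane game for facial disjunctive programs. *SIAM Journal on Control and Optimization* **18**(3) 264–281.

Jörg, M. 2007. $k$-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945.

Lee, J. 2026. Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization. arXiv:2612.37582.

Owen, J. H., S. Mehrotra. 2001. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming* **89** 437–448.

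Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Sen, S., H. D. Sherali. 1985. On the convergence of cutting plane algorithms for a class of nonconvex mathematical programs. *Mathematical Programming* **31**(1) 42–56.
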